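# On the Identifiability Gap of Conditional Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can remain unknown about a causal effect that fails the test of conditional generalized identifiability (c-gID) of Kivva, Etesami and Kiyavash. The setting is a semi-Markovian graph with $n$ observed variables, positive models with finite domains, and $m$ input distributions of the form $Q[\mathbf A]=P(\mathbf A\mid do(\mathbf V\setminus\mathbf A))$. The *gap* of an effect is the supremum of the total variation distance between its values in two models that agree on all inputs. For binary observed variables, we show that the least nonzero gap is $2^{-\Theta(n^2)}$. Every effect that is not c-gID has gap at least $2^{-4n^2}$, and some such effect, with two treatments, one outcome and 16 inputs, has gap $2^{-\Omega(n^2)}$. We also show that the gap is always 0 or 1 when the observed variables have at least $2^{m+1}$ states, and that this fails for every domain size $2\le q<2^m$. Thus binary variables suffice to prove completeness for c-gID, whereas domains exponential in $m$ are needed to make the disagreement total.

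## 1 Introduction

A complete identification algorithm returns a formula for a causal effect or certifies that none exists. Such algorithms were given by Shpitser and Pearl [2006a] and Huang and Valtorta [2006] for observational data, and by Shpitser and Pearl [2006b] for conditional effects. Lee et al. [2019] and Kivva et al. [2022] treated collections of experiments. Lee et al. [2020] and Correa et al. [2021] considered conditional effects in that setting, and Kivva et al. [2023] proved completeness under positivity. They named this problem **c-gID**. For more general inputs, do-calculus is incomplete [Kivva et al., 2026].

The certificate of failure is a pair of models that agree on the inputs and disagree on the effect. Kivva et al. [2023] do not bound the size of the disagreement. Their models also enlarge the observed domains, by up to one bit per input and by further coordinates along certain paths. The constructions of Karvanen [2026] likewise concern only the existence of a disagreement. In applications, the observed domains are fixed and the size of the disagreement matters.

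Partial identification bounds an effect for a *given* data distribution [Manski, 1990, Balke and Pearl, 1997, Zhang et al., 2022]. The bounds can be narrow under numerical conditions on the data or the confounders [Li et al., 2023, Jiang et al., 2023]. We impose no such conditions and ask how wide the bounds are in the worst case.

We determine how far the completeness theorem for c-gID can be strengthened in two directions. For binary variables, it holds with a disagreement of $2^{-O(n^2)}$, and the quadratic exponent cannot be improved even with a bounded number of inputs. For large domains, it holds with a disagreement arbitrarily close to 1, and we locate the required domain size within a factor of two. To our knowledge, both results are new.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $[a:b]=\{a,\dots,b\}$. Capital letters denote variables, lower-case letters their values, and bold letters sets. Binary observed variables take values in $\{-1,1\}$.

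**Causal graph.** The graph $\mathcal G$ is semi-Markovian, with observed vertices $\mathbf V$ and $n=|\mathbf V|$. Each latent variable has no parents and exactly two children, and is drawn as a bidirected edge. A vertex counts as its own ancestor, but not as its own parent or child. The *c-components* of $\mathbf A\subseteq\mathbf V$ are the connected components of the bidirected part of the induced graph $\mathcal G[\mathbf A]$.

**Causal model.** A model consists of independent latent variables with arbitrary finite domains and a kernel $P(v\mid pa_V)$ for each $V\in\mathbf V$. All models are positive, that is, $P(\mathbf v)>0$ for all $\mathbf v$. With $\mathbb E$ denoting expectation over the latent variables,
$$Q[\mathbf A](\mathbf v)=P_{\mathbf v\setminus\mathbf a}(\mathbf a)=\mathbb E\prod_{V\in\mathbf A}P(v\mid pa_V).$$

**Definition 1** (hedge). Let $\mathbf S$ be a single c-component. A *hedge* for $\mathbf S$ is a single c-component $\mathbf F\supsetneq\mathbf S$ in which every vertex of $\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$.

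**Lemma 1** (Tian and Pearl [2003], Huang and Valtorta [2006]).

1. $Q[\mathbf A]$ is the product of $Q[\mathbf K]$ over the c-components $\mathbf K$ of $\mathbf A$, and it determines each factor.
2. If $\mathbf S\subseteq\mathbf A$ is a single c-component and $\mathbf A$ contains no hedge for $\mathbf S$, then $Q[\mathbf A]$ determines $Q[\mathbf S]$.
3. Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint, and let $\mathbf D$ be the set of ancestors of $\mathbf Y\cup\mathbf Z$ in $\mathcal G[\mathbf V\setminus\mathbf X]$. Then $P_{\mathbf x}(\mathbf y,\mathbf z)=\sum_{\mathbf D\setminus(\mathbf Y\cup\mathbf Z)}Q[\mathbf D]$.

### 2.2 The identifiability gap

An *instance* consists of $\mathcal G$, disjoint sets $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$, and sets $\mathbf A_1,\dots,\mathbf A_m\subseteq\mathbf V$. Two models *agree* if they have the same inputs $Q[\mathbf A_1],\dots,Q[\mathbf A_m]$. The instance is *c-gID* if agreeing models always have the same $P_{\mathbf x}(\mathbf y\mid\mathbf z)$.

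**Definition 2** (gap). For $q\ge2$, let
$$\Gamma_q=\sup\ \frac12\sum_{\mathbf y}\big|P^1_{\mathbf x}(\mathbf y\mid\mathbf z)-P^2_{\mathbf x}(\mathbf y\mid\mathbf z)\big|.$$
The supremum is over $\mathbf x$, $\mathbf z$, and agreeing models $\mathcal M_1,\mathcal M_2$ whose observed variables have $q$ states each.

A state can be split in two by a private fair coin that all children ignore. This preserves positivity, agreement and the distance above. Hence $\Gamma_q$ is nondecreasing in $q$, and lower bounds may use models with *at most* $q$ states per observed variable.

## 3 Main results

**Theorem 1.**

(a) Every instance that is not c-gID has $\Gamma_2\ge 2^{-4n^2}$.

(b) For every $L\ge32$, there is an instance with $n=6L+7$, $m=16$, $|\mathbf X|=2$, $|\mathbf Y|=1$ and $\mathbf Z=\emptyset$ that is not c-gID and has $\Gamma_2\le2^{L-L^2/64}$.

Adding isolated vertices gives the following consequence.

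**Corollary 1.** An instance is c-gID if and only if its effect is identifiable among models with binary observed variables. For every $m\ge16$, the least nonzero $\Gamma_2$ among instances with $n$ observed variables and at most $m$ inputs is $2^{-\Theta(n^2)}$, with absolute constants.

In the instances of Theorem 1(b), every sound identification algorithm reports failure. Yet when the variables are binary, any positive model that reproduces the inputs gives the effect correctly to $\Omega(n^2)$ bits.

**Theorem 2.**

(a) If $q\ge2^{m+1}$, every instance with $m$ inputs that is not c-gID has $\Gamma_q=1$.

(b) Let $2\le q<2^m$. There is $c=c(q)>0$ such that, for every $L\ge1$, some instance with $m$ inputs, $n=O(mL)$, $|\mathbf Y|=1$ and $\mathbf Z=\emptyset$ satisfies
$$0<\Gamma_q\le1-1/q+e^{-cL}.$$
If $q<2^{\lceil m/2\rceil}$, the same instance has $\Gamma_q\le qe^{-cL}$.

**Remark 1.** The upper bounds do not restrict the sizes of the latent domains. They do use the semi-Markovian assumption that distinct bidirected edges carry independent latent variables.

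## 4 Proof of Theorem 1

This section and the next contain the main arguments. Lemmas 2–7 are proved in Appendix A.

### 4.1 The lower bound

Let $\mathbf D$ be as in Lemma 1. We call its c-components *blocks*, and the vertices of $\mathbf H=\mathbf D\setminus(\mathbf Y\cup\mathbf Z)$ *intermediate*. Form a bipartite multigraph $\mathcal H$ on the blocks and the intermediate vertices. Each $H\in\mathbf H$ has a *home edge* to the block containing it, and a *child edge* to every block containing a child of $H$.

A block is *linked* if $\mathcal H$ connects it to a block, possibly itself, that contains a vertex of $\mathbf Y$ or a child of one. An *obstruction* is a linked block $\mathbf S$ such that every $\mathbf A_i\supseteq\mathbf S$ contains a hedge for $\mathbf S$. The next lemma uses the cancellation argument of Tian [2004].

**Lemma 2.** An instance with no obstruction is c-gID.

A monomial is *adapted* to $\mathbf B$ if it can be written as $\prod_{V\in\mathbf B}v\,\pi_V$, where $\pi_V$ is a product of values of observed parents of $V$. Here $v^2=1$.

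**Lemma 3.** Let $\mathbf S$ be a linked block. There are a family $\mathcal J\ni\mathbf S$ of blocks and monomials $\chi_{\mathbf K}$ in the variables $\mathbf D$, each adapted to its block $\mathbf K\in\mathcal J$, such that for all real $a_{\mathbf K}$,
$$\sum_{\mathbf H}2^{-|\mathbf D|}\prod_{\mathbf K\in\mathcal J}(1+a_{\mathbf K}\chi_{\mathbf K})=2^{-|\mathbf Y\cup\mathbf Z|}\Big(1+\chi\prod_{\mathbf K\in\mathcal J}a_{\mathbf K}\Big).$$
Here $\chi$ is a monomial in $\mathbf Y\cup\mathbf Z$ that contains a variable of $\mathbf Y$.

A *pattern* $p$ is a single c-component $\mathbf B_p$ with a monomial $\chi_p$ adapted to it. The following construction is in the spirit of the perturbations of the uniform distribution in Evans [2018].

**Lemma 4.** Take a finite list of patterns and weights $c_{p,V}$, $V\in\mathbf B_p$, with $\sum_p|c_{p,V}|<1$ for every $V$. Let $c_p=\prod_{V\in\mathbf B_p}c_{p,V}$ be the *coefficient* of $p$. There is a binary model in which, for every $\mathbf A$,
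$$Q[\mathbf A]=2^{-|\mathbf A|}\sum_{\mathcal P}\prod_{p\in\mathcal P}c_p\chi_p .$$
The sum runs over all families $\mathcal P$ of pairwise disjoint patterns contained in $\mathbf A$, including the empty family.

We now show that any instance with an obstruction $\mathbf S$ has $\Gamma_2\ge2^{-4n^2}$. By Lemma 2, this proves part (a). It also shows that an instance with an obstruction is not c-gID.

Let $\mathcal F$ consist of $\mathbf S$ and all its hedges. This family is closed under unions. Put $b_{\mathbf S}=1$, and define $b_{\mathbf F}$ recursively for each hedge $\mathbf F$ by $\sum_{\mathbf F'\in\mathcal F,\,\mathbf F'\subseteq\mathbf F}b_{\mathbf F'}=0$. Every $\mathbf A\supseteq\mathbf S$ contains a largest member of $\mathcal F$, so
$$f(\mathbf A):=\sum_{\mathbf F\in\mathcal F,\ \mathbf F\subseteq\mathbf A}b_{\mathbf F}=\mathbb 1[\mathbf S\subseteq\mathbf A\text{ and }\mathbf A\text{ contains no hedge for }\mathbf S].$$
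Möbius inversion gives $|b_{\mathbf F}|\le2^n$. We have $f(\mathbf A_i)=0$ for all $i$, and $f(\mathbf D)=1$ because $\mathbf S$ is a c-component of $\mathbf D$.

Put $\epsilon=4^{-n}$ and $\delta=2^{-n}\epsilon^n$. Take $\mathcal J$ from Lemma 3 and let $\mathcal J'=\mathcal J\setminus\{\mathbf S\}$.

- The model $\mathcal M_1$ has the patterns $(\mathbf K,\chi_{\mathbf K})$, $\mathbf K\in\mathcal J'$, with coefficients $a_{\mathbf K}=\epsilon^{|\mathbf K|}$.
- The model $\mathcal M_2$ has these patterns and one more for each $\mathbf F\in\mathcal F$ and each set $\mathcal K\subseteq\mathcal J'$ of blocks that meet $\mathbf F$. Its vertex set, monomial and coefficient are
$$\mathbf F\cup\bigcup\mathcal K,\qquad \chi_{\mathbf S}\prod_{\mathbf K\in\mathcal K}\chi_{\mathbf K},\qquad \delta\, b_{\mathbf F}\prod_{\mathbf K\in\mathcal K}a_{\mathbf K}.$$

This monomial is adapted. Indeed, each vertex $V$ of the pattern outside $\mathbf S\cup\bigcup\mathcal K$ has a child in $\mathbf F$, which can cancel the factor $v$. There are fewer than $4^n$ patterns, and each has $|c_p|\le\epsilon^{|\mathbf B_p|}$. So Lemma 4 applies with weights of absolute value at most $\epsilon$.

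All new patterns contain $\mathbf S$, so a disjoint family includes at most one of them. Given $\mathbf F$, a block that meets $\mathbf F$ can enter the family only through $\mathcal K$. A block that misses $\mathbf F$ can enter only as a separate pattern. Therefore
$$Q^2[\mathbf A]=Q^1[\mathbf A]\,\big(1+\delta f(\mathbf A)\chi_{\mathbf S}\big),\qquad Q^1[\mathbf A]=2^{-|\mathbf A|}\prod_{\mathbf K\in\mathcal J',\ \mathbf K\subseteq\mathbf A}(1+a_{\mathbf K}\chi_{\mathbf K}).$$
Hence the models agree. By Lemma 3, their conditional effects are $2^{-|\mathbf Y|}$ and $2^{-|\mathbf Y|}(1+a\chi)$, where $a\ge\delta\epsilon^{n-1}=2^{n-4n^2}$. Their distance is $a/2\ge2^{-4n^2}$. ∎

### 4.2 Ladders

Both upper bounds use the same subgraph. A *ladder* of length $L$ has shared vertices $N_1,\dots,N_L$ and at least two *strands*. Strand $s$ has vertices $X_s,B_{s,0},\dots,B_{s,L}$ and edges
$$B_{s,0}\to N_1\to B_{s,1}\to\cdots\to N_L\to B_{s,L}\to X_s\to Y,$$
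$$X_s\leftrightarrow B_{s,0}\leftrightarrow N_1\leftrightarrow B_{s,1}\leftrightarrow\cdots\leftrightarrow N_L\leftrightarrow B_{s,L}\leftrightarrow O.$$
The outcome $Y$ and the *anchor* $O$ lie outside the ladder. Each $X_s$ may have further observed parents outside the ladder, and no other edge touches the ladder. Put
$$\mathbf C_s=\{X_s,B_{s,0},\dots,B_{s,L},N_1,\dots,N_L\},\qquad \mathbf A_s=\mathbf V\setminus\{B_{s',l}:s'\ne s,\ l\in[0:L]\}.$$
For $s'\ne s$, the set $\{X_s\}$ is a c-component of $\mathbf A_{s'}$. Thus $Q[\mathbf A_{s'}]$ determines $Q[\{X_s\}]$.

**Lemma 5.** Let $\mathbf F$ be a set of vertices outside the ladder. Divide $Q[\mathbf F\cup\mathbf C_s]$ by $Q[\{X_s\}]$, sum over $\mathbf C_s\setminus\{X_s\}$, and average uniformly over the values of all $B_{s',l}$ with $s'\neq s$. The result is
$$\mathbb E\Big[\operatorname{tr}(\Pi_s)\prod_{V\in\mathbf F}P(v\mid pa_V)\Big].$$
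Here $\Pi_s$ is a product of stochastic matrices, one for each of $B_{s,0},N_1,\dots,N_L,B_{s,L}$ in this order. Each matrix involves only the latent variables at its own vertex. Only the first depends on $x_s$ and on the further parents of $X_s$. The matrix of $N_l$ is its kernel given $B_{s,l-1}$, averaged uniformly over its other observed parents.

For binary variables, the ladder acts on the anchor through an operator with rapidly decaying singular values $\sigma_1\ge\sigma_2\ge\cdots$. Functions of a latent variable carry the $L^2$ norm of its distribution.

**Lemma 6.** Consider a binary model and a ladder with two strands. Let $U$ be the latent variable of $B_{s,L}\leftrightarrow O$. Fix $x_s$, and let $\mathbf w$ be the value of the further parents of $X_s$. Then
$$\phi_{\mathbf w}:=\mathbb E[\operatorname{tr}\Pi_s\mid U]=1+T_s\beta_{\mathbf w},$$
where $\|\beta_{\mathbf w}\|\le1$ and the linear operator $T_s$ does not depend on $\mathbf w$. Moreover, $\sigma_\kappa(T_s)\le\epsilon_s\kappa^{-L}$ for all $\kappa\ge1$, where $\epsilon_1,\epsilon_2\le1$ and $\min(\epsilon_1,\epsilon_2)\le2^{-L/2}$.

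### 4.3 The upper bound

**The instance.** Take a ladder with two strands and anchor $W_{2L}$. Add vertices $R$, $Y$, $W_1,\dots,W_{2L}$ and $M_1,\dots,M_{L+1}$, with edges
$$R\to M_1\to W_2\to M_2\to W_4\to\cdots\to M_L\to W_{2L}\to M_{L+1}\to Y,$$
$$Y\leftrightarrow R\leftrightarrow W_1\leftrightarrow W_2\leftrightarrow\cdots\leftrightarrow W_{2L},\qquad W_j\to X_s\ \text{ for all }j,s.$$
Then $n=6L+7$. The effect is $P_{x_1,x_2}(y)$. The 16 input sets are $\mathbf A_1$, $\mathbf A_2$ and
$$\mathbf C_s\cup\{W_i:i>j\},\qquad s\in\{1,2\},\ j\in[1:7].$$

The blocks are $\mathbf S=\{R,Y\}$ and the singletons $\{M_i\}$ and $\{W_{2i}\}$. Only $\mathbf A_1$ and $\mathbf A_2$ contain $\mathbf S$. The set $\mathbf F_s=\mathbf S\cup\{W_1,\dots,W_{2L}\}\cup\mathbf C_s$ is a c-component of $\mathbf A_s$ and a hedge for $\mathbf S$. So $\mathbf S$ is an obstruction, and the instance is not c-gID.

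The idea is as follows. A change in $Q[\mathbf S]$ reaches the effect only if every $W_{2i}$ responds to $M_i$. These responses give the change high rank in the inputs. Cancelling it requires the ladder, which transmits high rank only at a tiny scale.

Fix $x_1,x_2$ and two agreeing binary models. Superscripts indicate the model.

**Step 1: reduction to one number.** The singletons $\{M_i\}$, $\{W_{2i}\}$ and $\{Y\}$ have no hedges. A hedge for any of them would contain some $M_j$, and $M_j$ has no bidirected edge. Their $Q$-factors are therefore common to both models. Write $\mu_i$ for the value of $M_i$, and
$$Q[\{W_{2i}\}]=\tfrac12\big(1+w_{2i}(\rho_i+\tau_i\mu_i)\big),\qquad|\rho_i|+|\tau_i|\le1.$$

Let $K(\mu_{L+1}\mid R)$ be the product of the stochastic matrices along the directed path from $R$ to $M_{L+1}$. Its determinant $\tau$ satisfies $|\tau|\le\prod_i|\tau_i|$. Lemma 1 gives
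$$P_{x_1,x_2}(Y=1)=\sum_{\mu_{L+1}}K(\mu_{L+1}\mid R=-1)\,Q[\{Y\}]\big|_{Y=1}+\tau\alpha,\qquad \alpha:=\sum_{\mu_{L+1}}\mu_{L+1}\,Q[\mathbf S]\big|_{R=Y=1}.$$
Only $\alpha\in[-1,1]$ can differ between the models. It suffices to bound
$$\gamma:=|\alpha^1-\alpha^2|\prod_{i=1}^L|\tau_i|.$$

Put $\lambda=2^{1-L/32}\le1$, and choose $r\in[0:L]$ maximizing $\prod_{i\le r}(|\tau_i|/\lambda)$. Then
$$\prod_{i>r}|\tau_i|\le\lambda^{L-r},\qquad\prod_{r-e<i\le r}\frac{|\tau_i|}2\ge2^{-eL/32}\quad\text{for } e\in[0:r].\tag{1}$$
If $r\le L/2$, then $\gamma\le2\lambda^{L/2}\le2^{L-L^2/64}$. From now on, assume $r>L/2$.

**Step 2: an identity satisfied by the two models.** Fix a strand $s$ with $\epsilon_s\le2^{-L/2}$ in $\mathcal M_1$, and write $T=T_s$. Let $U_0,\dots,U_{2L}$ be the latent variables along $R\leftrightarrow W_1\leftrightarrow\cdots\leftrightarrow W_{2L}\leftrightarrow B_{s,L}$. Average the kernel of $W_{2L}$ over its latent variable towards the other strand.

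The kernel of $W_j$ is now $\frac12(1+w_jd_j)$ with $|d_j|\le1$. The function $d_j$ depends on $U_{j-1}$ and $U_j$, and also on $\mu_{j/2}$ when $j$ is even. Write $\mu=(\mu_1,\dots,\mu_L)$, and split it as
$$\mu_{\le j}=(\mu_i:2i\le j),\qquad \mu_{>j}=(\mu_i:2i>j).$$
Let $w_{<j}=\prod_{i<j}w_i$ and $w_{>j}=\prod_{i>j}w_i$. Define
$$\omega(U_0)=\mathbb E\Big[P(R=1\mid pa_R)\sum_{\mu_{L+1}}\mu_{L+1}P(Y=1\mid pa_Y)\ \Big|\ U_0\Big],$$
so that $|\omega|\le1$ and $\mathbb E\,\omega=\alpha$. Consider the following functions of $(\mathbf w,\mu)$:
$$\Theta=\mathbb E\Big[\omega\,\phi_{\mathbf w}\prod_{i}(1+w_id_i)\Big],\qquad\Theta_j=\mathbb E\Big[\phi_{\mathbf w}\prod_{i>j}(1+w_id_i)\Big].$$
By Lemma 5, applied to $\mathbf F_s$ and to the other input sets, $\Theta,\Theta_1,\dots,\Theta_7$ are common to both models.

For a function $h$ of $U_{2L}$ and $j,k\in[1:2L]$, put
$$\alpha_j=\mathbb E\Big[\omega\prod_{i<j}d_i\Big],\qquad\Lambda_0h=\mathbb E\Big[\omega h\prod_id_i\Big],\qquad\Lambda_kh=\mathbb E\Big[h\prod_{i>k}d_i\Big].$$
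Then $\alpha_1=\alpha$, and $|\Lambda_kh|\le\|h\|$ pointwise for all $k\ge0$. The function $\alpha_j$ involves only $\mu_{\le j}$. The functions $\Theta_j$ and $\Lambda_jh$ do not involve $\mu_{\le j}$.

Expand the product in $\Theta$, and group the terms by the *first* index $j$ at which the summand 1 is chosen. The factors on the two sides of $j$ are independent, so
$$\Theta=\sum_{j=1}^{2L}w_{<j}\,\alpha_j\Theta_j+w_{>0}\,\Lambda_0\phi_{\mathbf w}.$$
Subtracting this equation for the two models gives
$$\Phi:=\sum_{j\le7}w_{<j}(\alpha^1_j-\alpha^2_j)\Theta_j=\sum_{j\ge8}w_{<j}(\alpha_j^2\Theta_j^2-\alpha_j^1\Theta_j^1)+w_{>0}(\Lambda^2_0\phi^2_{\mathbf w}-\Lambda^1_0\phi^1_{\mathbf w}).\tag{2}$$

We need a second expression for $\Phi$. *All quantities without a superscript now refer to $\mathcal M_1$.* For $k\in[1:2L+1]$, put
$$\Psi_k=\sum_{j\le\min(7,k)}w_{<j}(\alpha_j^1-\alpha_j^2)\ \mathbb E\prod_{j<i<k}(1+w_id_i),\qquad\Psi=\Psi_{2L+1}.$$
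The function $\Psi_k$ involves only $w_1,\dots,w_{k-1}$ and $\mu_{\le k}$.

Substitute $\phi_{\mathbf w}=1+T\beta_{\mathbf w}$ in $\Theta_j$. Group the terms containing $T\beta_{\mathbf w}$ by the *last* index $k$ at which the summand 1 is chosen, with $k=j$ if there is none. This yields
$$\Phi=\Psi+\sum_{k=1}^{2L}w_{>k}\,\Psi_k\,\Lambda_kT\beta_{\mathbf w}.\tag{3}$$
The same independence shows that, for $k\le 2L$,
$$\frac12\sum_{w_k}\Psi=\Psi_k\ \mathbb E\prod_{i>k}(1+w_id_i).\tag{4}$$
In (4), the terms with $j>k$ vanish because they contain the factor $w_k$.

**Step 3: a test function.** Write $\operatorname{Av}$ for uniform averaging. Functions of $\mathbf w$ and $\mu$ carry the uniform $L^2$ norm. Put
$$e_k=\max(0,r-\lfloor k/2\rfloor),\qquad \kappa_k=\lfloor2^{e_k/2-3}\rfloor.$$
Thus $e_k$ counts the variables among $\mu_1,\dots,\mu_r$ that belong to $\mu_{>k}$. We choose $g(\mu_1,\dots,\mu_r)$ with $\|g\|=1$ satisfying the following conditions. If an operator has fewer singular vectors than requested, we use all of them.

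(i) $\operatorname{Av}_{\mu_{\le j}}[g\,\alpha_j^b]\equiv0$ for $j\in[8:2L]$ and $b\in\{1,2\}$.

(ii) $\operatorname{Av}_{\mu}[g\,\Lambda^b_0h]=0$ for $b\in\{1,2\}$, whenever $h=1$ or $h$ is one of the first $2^{r-4}-1$ left singular vectors of $T^b$.

(iii) $\operatorname{Av}_{\mu_{>k}}[g\,\Lambda_kh]\equiv0$ for $k\in[1:2L]$, whenever $h$ is one of the first $\kappa_k$ left singular vectors of $T$.

These are homogeneous linear equations in $2^r$ unknowns. Since $r>L/2\ge16$, condition (i) imposes at most
$$2\sum_{j=8}^{2L}\big(2^{r-\lfloor j/2\rfloor}+1\big)\le2^{r-1}+4L\le\tfrac58\,2^r$$
equations. Condition (ii) imposes at most $\frac18 2^r$. Each positive value of $e_k$ occurs at most twice, and $\kappa_k=0$ for $e_k<6$. So condition (iii) imposes at most
$$\sum_k\kappa_k2^{r-e_k}\le2^{r-2}\sum_{e\ge6}2^{-e/2}<\tfrac18\,2^r$$
equations. The total is less than $2^r$, so $g$ exists.

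For a function $F(\mathbf w,\mu)$, let $\langle F\rangle=\operatorname{Av}_\mu[gF]$. This is a function of $\mathbf w$.

**Step 4: $\langle\Phi\rangle$ is small.** Condition (i) removes every term with $j\ge8$ from (2). By Lemma 6, $\phi^b_{\mathbf w}$ lies within distance $2^{-(r-4)L}$ of the span of the functions $h$ in (ii). Hence
$$\|\langle\Phi\rangle\|\le2\cdot2^{-(r-4)L}.\tag{5}$$

**Step 5: $\langle\Phi\rangle$ controls $\gamma$.** Let $G_k=\operatorname{Av}_{\mu_{\le k}}[g\Psi_k]$. It is a function of $w_1,\dots,w_{k-1}$ and of the $\mu_i$ with $r-e_k<i\le r$.

Average $\langle\Psi\rangle$ over all $w_j$ with $j\ge k$, except for the $w_{2i}$ with $r-e_k<i\le r$. Distinct vertices $W_{2i}$ share no latent variable. By (4), the result is
$$\operatorname{Av}_{\mu_{>k}}\Big[G_k\prod_{r-e_k<i\le r}\big(1+w_{2i}(\rho_i+\tau_i\mu_i)\big)\Big].$$
In the orthonormal bases $(1,\mu_i)$ and $(1,w_{2i})$, the $i$-th factor acts by the matrix $\begin{pmatrix}1&0\\ \rho_i&\tau_i\end{pmatrix}$. This matrix has determinant $\tau_i$ and norm at most 2, so its least singular value is at least $|\tau_i|/2$. Averaging does not increase the norm. Therefore
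$$\|\langle\Psi\rangle\|\ge\|G_k\|\prod_{r-e_k<i\le r}\frac{|\tau_i|}2.\tag{6}$$

By (iii), the projection of $T\beta_{\mathbf w}$ onto the first $\kappa_k$ left singular vectors contributes nothing to $\langle\Psi_k\Lambda_kT\beta_{\mathbf w}\rangle$. The remaining part has norm at most $\sigma_{\kappa_k+1}(T)$ for every $\mathbf w$. Using (1) and (6),
$$\|\langle\Psi_k\Lambda_kT\beta_{\mathbf w}\rangle\|\le\sigma_{\kappa_k+1}(T)\,\|G_k\|\le2^{-L/2}(\kappa_k+1)^{-L}\,2^{e_kL/32}\,\|\langle\Psi\rangle\|\le2^{-L/4}\|\langle\Psi\rangle\|.$$
The last inequality is immediate for $e_k\le8$. For $e_k>8$, it follows from $\kappa_k+1\ge2^{e_k/2-3}\ge2^{e_k/32}$.

Since $2L\cdot2^{-L/4}\le\frac12$, equation (3) gives $\|\langle\Phi\rangle\|\ge\frac12\|\langle\Psi\rangle\|$. Finally, $G_1=(\alpha^1-\alpha^2)g$ and $e_1=r$. Combining (5) with (6) for $k=1$,
$$\gamma\le2^r\|\langle\Psi\rangle\|\le2^{r+2-(r-4)L}\le2^{5L+2-L^2/2}\le2^{L-L^2/64}.$$
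This proves part (b). ∎

## 5 Proof of Theorem 2

### 5.1 Sufficiency of $2^{m+1}$ states

We use parity models on hedges [Shpitser and Pearl, 2006a, Lee et al., 2019]. As in Kivva et al. [2022], there is one bit per input, and a root of the hedge becomes uniform when a local check fails. The additional ingredients are rare flags and Lemma 3, which lets one further bit carry the disagreement to the conditional effect.

Let $\mathbf S$ be an obstruction, and let $I=\{i:\mathbf S\subseteq\mathbf A_i\}$. For each $i\in I$, choose:

- a hedge $\mathbf F_i\subseteq\mathbf A_i$ for $\mathbf S$, with $\mathbf T_i=\mathbf F_i\setminus\mathbf S$;
- a child $ch_i(V)\in\mathbf F_i$ of every $V\in\mathbf T_i$;
- a set $E_i$ of bidirected edges that forms a spanning tree of $\mathbf F_i$ after $\mathbf S$ is contracted to a point.

Some vertex of $\mathbf T_i$ has a bidirected edge to $\mathbf S$, and so lies outside $\mathbf D$. Its $ch_i$-path to $\mathbf S$ must therefore meet $\mathbf X$. Let $X^*_i$ be the last vertex of $\mathbf X$ on this path, and let $V_i^*$ be the last vertex of $\mathbf T_i$ on it.

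Every observed variable $V$ consists of a sign and of one bit $t_i(V)$ for each $i$ with $V\in\mathbf T_i$. It thus has at most $2^{m+1}$ states.

**The bits.** The latent variable of each $e\in E_i$ carries an independent *flag* $f_{e,i}\sim\mathrm{Bernoulli}(\epsilon)$, where $0<\epsilon<1$. Set
$$t_i(V)=\sum_{e\in E_i,\ e\ni V}f_{e,i}+\sum_{W:\ ch_i(W)=V}t_i(W)\pmod2.$$
The flags can be recovered from the bits by peeling leaves of the tree, and $|E_i|=|\mathbf T_i|$. So every configuration of bits has positive probability. Summing the equations over $\mathbf T_i$ gives
$$\sum_{W:\ ch_i(W)\in\mathbf S}t_i(W)=\sum_{e\in E_i\text{ meeting }\mathbf S}f_{e,i}\pmod2.\tag{7}$$

Call $V\in\mathbf S$ *live* if, for every $i\in I$, all flags $f_{e,i}$ at $V$ vanish and every $W$ with $ch_i(W)=V$ has $t_i(W)=\mathbb 1[W=V_i^*]$. If every vertex of $\mathbf S$ is live, then (7) fails for each $i\in I$.

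**The signs.** Use the construction of Lemma 4 with the disjoint patterns $(\mathbf K,\chi_{\mathbf K})$, $\mathbf K\in\mathcal J$, of Lemma 3. Give every vertex of a pattern the weight $1-\epsilon$, except that a vertex of $\mathbf S$ uses weight 0 when it is not live. This defines $\mathcal M_1$. To obtain $\mathcal M_2$, negate the weight of one vertex of $\mathbf S$. Both models are positive.

Given the flags and bits, the signs contribute the factor
$$2^{-|\mathbf A|}\prod_{\mathbf K\in\mathcal J,\ \mathbf K\subseteq\mathbf A}(1+a_{\mathbf K}\chi_{\mathbf K})$$
to $Q[\mathbf A]$. The models differ only in the sign of $a_{\mathbf S}$. For $i\notin I$, this coefficient does not occur in $Q[\mathbf A_i]$. For $i\in I$, equation (7) holds in experiment $i$, which forces $a_{\mathbf S}=0$. Hence the models agree.

**The effect.** Choose $\mathbf x$ with $t_i(X_i^*)=1$ for all $i\in I$ and all other bits 0. Suppose that no flag is raised. Under $do(\mathbf x)$, the bit $t_i$ then equals 1 exactly on the path from $X_i^*$ to $V_i^*$. So every vertex of $\mathbf S$ is live. Let $\mathbf z$ have the bits that $\mathbf Z$ takes in this case, and arbitrary signs.

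By Lemma 3, the signs of $\mathbf Z$ are uniform whatever the flags are. Hence, given $\mathbf z$, the probability that no flag is raised is at least $(1-\epsilon)^{mn}$. On that event, $\chi=1$ has conditional probability $(1+a)/2$ in $\mathcal M_1$ and $(1-a)/2$ in $\mathcal M_2$, where $a\ge(1-\epsilon)^n$. Letting $\epsilon\to0$ proves part (a). ∎

### 5.2 Necessity of $2^m$ states

Take a ladder with $m$ strands and anchor $Y$, with no other vertices. The inputs are $Q[\mathbf A_1],\dots,Q[\mathbf A_m]$, and the effect is $P_{x_1,\dots,x_m}(y)$. The set $\{Y\}\cup\mathbf C_s$ is a c-component of $\mathbf A_s$ and a hedge for $\{Y\}$. Thus $\{Y\}$ is an obstruction, and $\Gamma_q>0$ by Section 4.1.

For a stochastic matrix $\Pi$, let $\eta(\Pi)$ be the largest total variation distance between two of its rows. This coefficient is at most 1 and is submultiplicative [Dobrushin, 1956]. The next lemma is an elementary bound on random access codes (compare Ambainis et al. [2002]).

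**Lemma 7.** Consider a stochastic kernel with $t$ inputs and one output, each with $q<2^t$ states. Let $\Pi^{(j)}$ be the kernel from input $j$ to the output when the other inputs are independent and uniform. Then $\sum_{j=1}^t\big(1-\eta(\Pi^{(j)})\big)\ge q^{1-t}$.

Put $t=\lfloor\log_2q\rfloor+1\le m$, $c=q^{1-t}/t$ and $\delta=e^{-cL}$. By Lemma 5, the inputs determine
$$\theta_s(y)=\mathbb E\big[\operatorname{tr}(\Pi_s)\,P(y\mid pa_Y)\big].$$
Clearly $0\le\operatorname{tr}\Pi_s\le q$. Comparing each diagonal entry with the entry in the same column of the first row gives $|\operatorname{tr}\Pi_s-1|\le q\,\eta(\Pi_s)$.

Let $\eta_{l,s}$ be the coefficient of the matrix of $N_l$ in $\Pi_s$, and let $\delta_s=\prod_l\mathbb E\,\eta_{l,s}$. No two of $N_1,\dots,N_L,Y$ share a latent variable. Therefore, in every model,
$$|\theta_s(y)-P_{\mathbf x}(y)|\le q\,\delta_sP_{\mathbf x}(y),\qquad\theta_s(y)\le qP_{\mathbf x}(y).\tag{8}$$

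For any set $J$ of $t$ strands, apply Lemma 7 to each $N_l$, with its latent variables fixed and its parents in the other strands averaged. This gives
$$\prod_{s\in J}\delta_s\le\prod_l\exp\Big(-\sum_{s\in J}(1-\mathbb E\,\eta_{l,s})\Big)\le\delta^t.$$
So in each model, at most $t-1$ strands have $\delta_s>\delta$.

Now take two agreeing models. Some strand has $\delta_s\le\delta$ in $\mathcal M_1$. By (8),
$$P^2_{\mathbf x}(y)\ge\theta_s(y)/q\ge(1/q-\delta)P^1_{\mathbf x}(y)\quad\text{for all }y.$$
Their distance is therefore at most $1-1/q+\delta$.

If $q<2^{\lceil m/2\rceil}$, then $2(t-1)<m$. Some strand then has $\delta_s\le\delta$ in both models, and (8) bounds the distance by $q\delta$. ∎

## 6 Conclusion

We quantified what a failure of the c-gID test implies in positive semi-Markovian models. With binary observed variables, it guarantees a gap of $2^{-\Theta(n^2)}$ and no more, already with 16 inputs. With $2^{m+1}$ states it guarantees a gap of 1, while fewer than $2^m$ states do not. We have not determined whether the quadratic exponent is attained with fewer than 16 inputs, in particular with the observational distribution alone. The exact threshold between $2^m$ and $2^{m+1}$ also remains open.

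## References

- A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. Dense quantum coding and quantum finite automata. *J. ACM*, 2002.
- A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA*, 1997.
- J. Correa, S. Lee and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021.
- R. L. Dobrushin. Central limit theorem for nonstationary Markov chains I, II. *Theory Probab. Appl.*, 1956.
- R. J. Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.
- A. Horn. On the singular values of a product of completely continuous operators. *PNAS*, 1950.
- Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*, 2006.
- Z. Jiang, L. Wei and M. Kocaoglu. Approximate causal effect identification under weak confounding. arXiv:2306.13242, 2023.
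- J. Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.
- Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.
- Y. Kivva, J. Etesami and N. Kiyavash. On identifiability of conditional causal effects. *UAI*, 2023.
- Y. Kivva, A. Novik and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.
- S. Lee, J. Correa and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
- S. Lee, J. Correa and E. Bareinboim. General transportability: synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.
- A. Li, S. Mueller, X. Shu and J. Pearl. Epsilon-identifiability of causal quantities. arXiv:2301.12022, 2023.
- C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.
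- I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006a.
- I. Shpitser and J. Pearl. Identification of conditional interventional distributions. *UAI*, 2006b.
- J. Tian. Identifying conditional causal effects. *UAI*, 2004.
- J. Tian and J. Pearl. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.
- J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

## A Technical proofs

### A.1 Proof of Lemma 2

By Lemma 1, $P_{\mathbf x}(\mathbf y,\mathbf z)=\sum_{\mathbf H}\prod_{\mathbf K}Q[\mathbf K]$, where $\mathbf K$ runs over the blocks. Every intermediate variable on which $Q[\mathbf K]$ depends is adjacent to $\mathbf K$ in $\mathcal H$. So the sum factorizes over the connected components of $\mathcal H$.

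A component of unlinked blocks contributes a positive factor that does not involve $\mathbf y$. This factor cancels in $P_{\mathbf x}(\mathbf y\mid\mathbf z)$. If there is no obstruction, Lemma 1 determines $Q[\mathbf K]$ from the inputs for every linked block. The effect is then determined as well. ∎

### A.2 Proof of Lemma 3

Let $\mathbf K^*$ be a block, connected to $\mathbf S$ in $\mathcal H$, that contains a vertex of $\mathbf Y$ or a child of one. Call a subgraph of $\mathcal H$ *admissible* if:

- it is connected and contains $\mathbf S$ and $\mathbf K^*$;
- it contains all home edges of each of its blocks;
- each of its intermediate vertices has degree at least two in it.

Every intermediate vertex has a child in $\mathbf D$, so the connected component of $\mathbf S$ is admissible. Let $J$ be an admissible subgraph with the fewest edges.

We claim that every intermediate vertex $H$ has degree exactly two in $J$. Suppose its degree is larger, and take a simple path $P$ in $J$ from $\mathbf S$ to $\mathbf K^*$. If a child edge at $H$ is not on $P$, delete it and keep the component of $\mathbf S$. The result is a smaller admissible subgraph, a contradiction.

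Otherwise, $H$ has two child edges, both on $P$, and a home edge $e$ to a block $\mathbf K$. If $\mathbf K$ is not connected to $\mathbf S$ in $J-e$, then the component of $\mathbf S$ in $J-e$ is admissible and smaller. If it is connected, take a shortest path in $J-e$ from $\mathbf K$ to $P$. This path does not end at $H$, since both neighbours of $H$ in $J-e$ lie on $P$. Together with $e$, it lets us reroute $P$ to avoid one child edge at $H$. This is the case already excluded, and the claim follows.

Let $\mathcal J$ be the set of blocks of $J$. For $\mathbf K\in\mathcal J$, let $\chi_{\mathbf K}$ be $\prod_{V\in\mathbf K}v$ multiplied by $h$ for each child edge of $J$ between some $H$ and $\mathbf K$. If no block of $\mathcal J$ meets $\mathbf Y$, also multiply $\chi_{\mathbf K^*}$ by the value of one vertex of $\mathbf Y$ that has a child in $\mathbf K^*$. These monomials are adapted.

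For $\mathcal K\subseteq\mathcal J$, an intermediate variable survives in $\prod_{\mathbf K\in\mathcal K}\chi_{\mathbf K}$ if and only if exactly one of its two edges ends in $\mathcal K$. Since $J$ is connected, summing over $\mathbf H$ removes all terms except those with $\mathcal K=\emptyset$ and $\mathcal K=\mathcal J$. The latter has the monomial $\chi=\prod_{\mathbf K\in\mathcal J}\chi_{\mathbf K}$, which contains a variable of $\mathbf Y$ by construction. ∎

### A.3 Proof of Lemma 4

For each pattern $p$, choose a bidirected spanning tree $E_p$ of $\mathbf B_p$. Let the latent variable of each $e\in E_p$ carry an independent uniform sign $\xi_{e,p}$. Write $\chi_p=\prod_{V\in\mathbf B_p}v\,\pi_{p,V}$, and set
$$P(v\mid pa_V)=\frac12\Big(1+v\sum_{p:\ V\in\mathbf B_p}c_{p,V}\,\pi_{p,V}\prod_{e\in E_p,\ e\ni V}\xi_{e,p}\Big).$$
These kernels are strictly positive and sum to one.

In the expansion of $Q[\mathbf A]$, each vertex of $\mathbf A$ selects either the summand 1 or one pattern. A term vanishes in expectation unless, for every $p$ and $e\in E_p$, both or neither of the endpoints of $e$ select $p$. Equivalently, each pattern must be selected by all of its vertices or by none. The remaining terms are exactly those in the statement. ∎

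### A.4 Proof of Lemma 5

Let $U'$ be the latent variable of $X_s\leftrightarrow B_{s,0}$. It occurs only in the kernels of these two vertices, and it is the only latent parent of $X_s$. Hence
$$(b_{s,L},b_{s,0})\longmapsto\frac{\mathbb E_{U'}\big[P(x_s\mid pa_{X_s})\,P(b_{s,0}\mid pa_{B_{s,0}})\big]}{Q[\{X_s\}]}$$
sums to one over $b_{s,0}$. We take it as the matrix of $B_{s,0}$.

For $s'\ne s$, the value $b_{s',l-1}$ occurs only in the kernel of $N_l$, and $b_{s',L}$ does not occur. The averaging therefore produces the stated matrix of $N_l$. For $l\ge1$, the matrix of $B_{s,l}$ is its own kernel.

No vertex of $\mathbf F$ has a parent among the summed or averaged variables. The sum over $\mathbf C_s\setminus\{X_s\}$ runs around a cycle of these matrices, so it equals the trace of their product. ∎

### A.5 Proof of Lemma 6

A $2\times2$ stochastic matrix has eigenvalues 1 and its determinant, and the determinant lies in $[-1,1]$. Thus $\operatorname{tr}\Pi_s$ equals 1 plus the product of the determinants of its factors.

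Average the determinant at each $N_l$ over the two latent variables towards the other strand. The determinant at $B_{s,0}$ is a function $\beta_{\mathbf w}$ of the latent variable of $B_{s,0}\leftrightarrow N_1$. Each of the other $2L$ determinants is a function of two consecutive latent variables of the strand. It is the kernel of an integral operator with Hilbert–Schmidt norm at most 1. Let $T_s$ be the product of these $2L$ operators. By independence of the latent variables, $\phi_{\mathbf w}=1+T_s\beta_{\mathbf w}$.

Let $\epsilon_s$ be the product of the $2L$ Hilbert–Schmidt norms. The inequality of Horn [1950] states that
$$\prod_{i\le\kappa}\sigma_i(AB)\le\prod_{i\le\kappa}\sigma_i(A)\,\sigma_i(B).$$
The AM–GM inequality gives $\prod_{i\le\kappa}\sigma_i(A)\le(\|A\|_{HS}/\sqrt\kappa)^\kappa$. Together they yield $\sigma_\kappa(T_s)\le\epsilon_s\kappa^{-L}$.

Finally, fix the latent variables at $N_l$, and let $p_{ab}=P(N_l=1\mid B_{1,l-1}=a,\ B_{2,l-1}=b)$. The determinants $D_1,D_2$ of its matrices in the two strands satisfy
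$$D_1+D_2=p_{1,1}-p_{-1,-1},\qquad D_1-D_2=p_{1,-1}-p_{-1,1}.$$
Hence $D_1^2+D_2^2\le1$. By Jensen's inequality, the squared Hilbert–Schmidt norms of the two operators at $N_l$ also sum to at most 1. The product of these two norms is then at most $1/2$. Therefore $\epsilon_1\epsilon_2\le2^{-L}$. ∎

### A.6 Proof of Lemma 7

For each $j$, choose input values $a_j^0,a_j^1$ and a set $E_j$ of outputs with
$$\Pi^{(j)}(E_j\mid a_j^1)-\Pi^{(j)}(E_j\mid a_j^0)=\eta(\Pi^{(j)}).$$
Since $q<2^t$, some $b\in\{0,1\}^t$ differs from $(\mathbb 1[o\in E_j])_{j\le t}$ for every output $o$. Let $F_j$ be the set of outputs with $\mathbb 1[o\in E_j]\ne b_j$. The sets $F_j$ cover all outputs, and $\Pi^{(j)}(F_j\mid a_j^{b_j})\le1-\eta(\Pi^{(j)})$.

The input $\mathbf a=(a_1^{b_1},\dots,a_t^{b_t})$ has weight $q^{1-t}$ in the average that defines $\Pi^{(j)}(\cdot\mid a_j^{b_j})$. Consequently,
$$1\le\sum_jP(F_j\mid\mathbf a)\le q^{t-1}\sum_j\big(1-\eta(\Pi^{(j)})\big).\qquad∎$$
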